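# The Exact Order of the Number of I.I.D. Conditional Draws in a Hölder-Smooth Regression Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Order statistic intervals, permutation tests and other distribution-free procedures need an i.i.d. sample. We determine how large a sample from the law of $Y$ given $X=x_0$ can be produced, with vanishing total variation error, from $n$ observations of $(X,Y)$. The outcome lies in $[0,1]^m$. Its conditional density is bounded away from zero and infinity, and is Hölder of known orders $s>0$ in the covariate and $t\ge0$ in the outcome. The law of $X$ is unknown and dominates a multiple of Lebesgue measure on a $d$-dimensional box. First, we construct a sampler that delivers any $k=o(n^\kappa)$ draws, for an explicit $\kappa$. Second, we prove that no randomized procedure delivers more. If $t\ge m/2$, then $\kappa=2s/(2s+d)$ at interior and boundary points, so procedures for i.i.d. data transfer to the conditional problem at any sample size of smaller order than the optimal nonparametric one. If $t=0$ and $s\ge2$, then $\kappa=4/(4+d+b)$, where $b$ counts the coordinates of $x_0$ on the boundary. The exponent is also found for every intermediate $t$.

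*Keywords:* Conditional Quantile; Induced Order Statistics; Le Cam Deficiency; Bernoulli Factory; Regression Discontinuity

*JEL Codes:* C12; C14; C21

## 1 Introduction

Thompson (1936) observed that two order statistics form a confidence interval for a quantile, with a coverage probability that involves no density. Fan and Liu (2012) carry this direct approach to nonparametric and semiparametric quantile regression. They evaluate a nearest neighbor quantile estimator at two levels, and they seek a generic version that applies across models. In their Example 4.1 the endpoints are order statistics of the outcomes attached to the $k$ covariates nearest to $x_0$. These outcomes, the induced order statistics, stand in for an i.i.d. sample from the conditional law.

Whenever such a substitution is accurate in total variation, it justifies every procedure for i.i.d. data at once. Falk, Hüsler, and Reiss (2010, Theorem 3.5.2) show that it is accurate at interior points when $k=o(n^{4/(4+d)})$. Bugni, Canay, and Kim (2026) cover boundary points when $k=o(n^{2/(2+d)})$. They apply their result to quantile intervals, to conformal prediction and to the regression discontinuity test of Canay and Kamat (2018).

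These results concern one way of forming the sample, and they do not improve with further smoothness. By contrast, an $s$-smooth conditional mean or quantile can be estimated as precisely as from $n^{2s/(2s+d)}$ direct observations; see Stone (1980) and Chaudhuri (1991). The estimators that achieve this for large $s$ give negative weight to some observations, and a sample cannot contain an observation a negative number of times. It is therefore unclear whether the gap is a defect of nearest neighbors or a limit on all methods.

We settle this question for Hölder conditional densities that are bounded away from zero on a compact outcome space. There are two main contributions.

First, we construct a sampler that implements negative weights by rejection. If the conditional density has at least $m/2$ derivatives in an $m$-dimensional outcome, the sampler yields any $k=o(n^{2s/(2s+d)})$ draws, for every $s$ and also at the boundary. In a regression discontinuity design with $s=2$, this raises the admissible sample size from $o(n^{2/3})$ to $o(n^{4/5})$.

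Second, we prove a matching lower bound over all randomized procedures, for every degree of smoothness in the outcome. The two bounds agree without logarithmic factors. With no smoothness in the outcome, the exponent $4/(4+d)$ at interior points and the exponent $2/(2+d)$ at corners cannot be improved, even if the density is known to be a polynomial in the covariate.

In the language of Le Cam (1986), we determine when the deficiency of the regression experiment relative to an i.i.d. conditional sample vanishes. The closest problem we know is sample amplification (Axelrod, Garg, Han, Sharan, and Valiant, 2024), where data from the target law are already available. Smoothness $1/2$ is also the threshold in Nussbaum's (1996) Gaussian approximation of density estimation. Our proofs do not use that approximation, and they apply on both sides of the threshold.

Section 2 states the main results and describes the sampler. Section 3 derives confidence intervals, bands and tests. Section 4 treats a single index model, and Section 5 concludes. The proofs of the main results are in the Appendices.

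## 2 Nonparametric Conditional Sampling

Let $\{X_i,Y_i\}_{i=1}^n$ be i.i.d. with law $P$, where $X\in\mathbb R^d$ and $Y\in[0,1]^m$. We take $x_0=0$ and
$$\mathcal X=[0,1]^b\times[-1,1]^{d-b},\qquad 0\le b\le d.$$
Thus $b=0$ describes an interior point and $b\ge1$ a boundary point. Let $f(y|x)$ be the conditional density, and let $P_0$ be the law with density $f_0=f(\cdot|0)$. We write $|B|$ for the Lebesgue measure of $B$.

Fix $0<c_0\le1/|\mathcal X|$ and $C_0>1$. Call a function *$s$-Hölder* if its derivatives of order less than $s$ are bounded by $C_0$, and those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $C_0$.

**Assumption (X).** $\Pr(X\in B)\ge c_0|B|$ for all Borel sets $B\subset\mathcal X$.

**Assumption (S).** On $\mathcal X\times[0,1]^m$:

(i) $1/C_0\le f(y|x)\le C_0$;

(ii) $x\mapsto f(y|x)$ is $s$-Hölder for each $y$, where $s>0$;

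(iii) $y\mapsto f(y|x)$ is $t$-Hölder for each $x$. If $t=0$, this part imposes nothing.

Assumption (X) does not require $X$ to have a density. Assumption (S) involves no mixed derivatives. Its part (i) is more restrictive than the conditions of Falk, Hüsler, and Reiss (2010) and Bugni, Canay, and Kim (2026), who allow unbounded outcomes. Those authors, on the other hand, need a covariate density that is regular at $x_0$.

### 2.1 The Attainable Sample Size

Let $\mathcal P$ be the class of laws satisfying (X) and (S). A *sampler* is a Markov kernel $T$ that maps the $n$ observations to $k$ points of $[0,1]^m$. It may depend on $\mathcal P$ but not on $P$. Define
$$\delta_n(k)=\inf_T\sup_{P\in\mathcal P}\mathrm{TV}\big(TP^n,\;P_0^k\big),$$
where TV is the largest difference between the probabilities of an event. Since draws can be discarded, $\delta_n(k)$ is nondecreasing in $k$. Put
$$q=\frac{b}{s\wedge1}+\frac{d-b}{s\wedge2},\qquad \gamma=\frac tm\wedge\frac12,$$
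and define $\kappa$ by
$$\frac1\kappa=1+\frac d{2s}+\Big(q-\frac ds\Big)\frac{1-2\gamma}{2+2\gamma(q+1)}.\tag{1}$$

**THEOREM 2.1** *There is a constant $C$, depending only on $(d,b,m,s,t,c_0,C_0)$, with the following property. For all $n\ge2$ and $k\ge\log n$, there is a sampler $T$ such that every $P$ satisfying Assumptions (X) and (S) obeys*
$$\mathrm{TV}\big(TP^n,P_0^k\big)\le C\,(k/n^\kappa)^{1/2}.$$

**THEOREM 2.2** *For the class defined by Assumptions (X) and (S):*

*(i) if $\liminf k_n/n^\kappa>0$, then $\liminf\delta_n(k_n)>0$;*

*(ii) if $k_n/n^\kappa\to\infty$, then $\delta_n(k_n)\to1$.*

*Both statements remain true when $X$ is known to be uniform on $\mathcal X$. If $t=0$ and $s\ge2$, they remain true when, in addition, $f(y|x)$ is known to be a polynomial in $x$ of degree at most two.*

Together with monotonicity in $k$, the two theorems give
$$\delta_n(k_n)\to0\quad\text{if and only if}\quad k_n=o(n^\kappa).$$

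The first two terms in (1) give the usual exponent $2s/(2s+d)$. The third is the extra cost of producing a sample. It vanishes exactly when $t\ge m/2$, or $s\le1$, or $s\le2$ and $b=0$. Table 1 gives examples.

**Table 1: The exponent $\kappa$ for a scalar outcome**

| Design | Earlier nearest neighbor bound | $t=0$ | $t=1/4$ | $t\ge1/2$ |
|---|---|---|---|---|
| $d=1$, boundary, $s=2$ | 2/3 | 2/3 | 3/4 | 4/5 |
| $d=1$, interior, $s=4$ | 4/5 | 4/5 | 88/103 | 8/9 |
| $d=2$, $b=1$, $s=2$ | 1/2 | 4/7 | 26/41 | 2/3 |

**Remark 2.1.** In the polynomial submodel of Theorem 2.2, least squares estimates each probability $P_0(B)$ at the rate $n^{-1/2}$. Yet only $o(n^{4/(4+d+b)})$ draws from $P_0$ can be produced.

### 2.2 A New Sampler

The tuning parameters are powers of one number $D$, defined by
$$n=D^{(q+2+2\gamma)/(q+3)+\gamma d/s}.$$
Set
$$\varepsilon=D^{-\gamma},\qquad H=\varepsilon^{1/s},\qquad \mu=D^{-(1-2\gamma)/(q+3)},\qquad N=nH^d,\qquad K=n^\kappa .$$
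Substitution gives
$$N=\mu D,\qquad K=N\mu^q=(\mu\varepsilon)^{-2}.\tag{2}$$

The sampler has three steps, which are specified fully in Appendix A.

*Step 1.* Take candidate outcomes from a covariate box of volume of order $H^d\mu^q$. Balance them so that their covariates average to zero in the last $d-b$ coordinates. This is a multivariate form of the symmetrization used by Stute (1984) and Fan and Liu (2012). The candidates have some density $g$.

*Step 2.* For a candidate $y$, use further observations, with covariates at distance of order $H$ and outcomes near $y$, to toss coins. Each coin has success probability close to $1/2$ plus a small multiple of $f_0(y)/g(y)-1$. The negative weights enter here.

*Step 3.* Convert a random number of these tosses into one toss with success probability close to $f_0(y)/\{2g(y)\}$. Accept the candidate on success.

Step 3 uses a Bernoulli factory in the sense of Keane and O'Brien (1994), in the fast form of Nacu and Peres (2005). For the use of such devices when an acceptance probability is unknown, see Łatuszyński, Kosmidis, Papaspiliopoulos, and Roberts (2011). Every toss uses fresh observations, so no estimation error is shared among the draws.

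When $0<t<m/2$, the correction in Step 2 is of the small order $\mu$. It can then be carried by an event of probability of order $\mu$, namely that an observation falls extremely close to $y$. In this way $N$ observations correct the density at the finer resolution $D=N/\mu$. Expansions at resolutions beyond the sample size are familiar from functional estimation (Robins, Li, Tchetgen, and van der Vaart, 2008). The proof of Theorem 2.2 exploits perturbations at this same resolution.

## 3 Generic Confidence Intervals, Bands and Tests

Let $Y_1^*,\dots,Y_k^*$ be the output of the sampler, and let $r_n=C(k/n^\kappa)^{1/2}$ be the bound in Theorem 2.1. For $m=1$, write $Y^*_{(i)}$ for the order statistics, $F_k^*$ for the empirical distribution function, and $\xi_p$ for the $p$-th quantile of $P_0$. Set $F_k^{*-1}(u)=0$ for $u\le0$ and $F_k^{*-1}(u)=1$ for $u>1$.

**Corollary 3.1** *Suppose Assumptions (X) and (S) hold and $k\ge\log n$.*

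*(i) If $m=1$ and $1\le i<j\le k$, then*
$$\big|\Pr(Y^*_{(i)}\le\xi_p\le Y^*_{(j)})-\Pr(i\le \mathrm{Bin}(k,p)<j)\big|\le r_n .$$

*(ii) If $m=1$ and $z=\{\log(2/\alpha)/(2k)\}^{1/2}$, then with probability at least $1-\alpha-r_n$,*
$$F_k^{*-1}(p-z)\le\xi_p\le F_k^{*-1}(p+z)\quad\text{for all }p\in(0,1),$$
*and all these intervals have length at most $4C_0z$.*

*(iii) Apply the sampler to two independent samples of size $n$ whose laws belong to $\mathcal P$ and share the same $P_0$. Any level $\alpha$ permutation test on the two outputs rejects with probability at most $\alpha+2r_n$.*

**Proof.** By Theorem 2.1, it suffices to prove each statement for i.i.d. draws with $r_n=0$. Part (i) is Thompson's identity, and (iii) follows from exchangeability. For (ii), Massart's (1990) inequality shows that $F_k^*$ is uniformly within $z$ of the true distribution function with probability at least $1-\alpha$. On that event each interval contains $\xi_p$ and has $P_0$-probability at most $4z$. The length bound follows from $f_0\ge1/C_0$. **Q.E.D**

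For $t\ge1/2$, the band in (ii) can thus be asymptotically valid with a width that exceeds $n^{-s/(2s+d)}$ by an arbitrarily slowly diverging factor. Local polynomial estimators of a quantile already attain that rate. The gain here is that one sample serves all procedures, including those whose statistics have no known limit distribution.

## 4 A Single Index Model

Let the covariate $Z$ have any fixed dimension, and fix a value $z_0$.

**Assumption (Z).** $Z$ is bounded. Given $Z$, the outcome has density $f(y\,|\,(Z-z_0)'\beta_0)$, where $f$ satisfies (S) with $s\ge1$ and with $\mathbb R$ in place of $\mathcal X$. For all $\beta$ near $\beta_0$, the index $(Z-z_0)'\beta$ satisfies (X) on $[-1,1]$.

**THEOREM 4.1** *Suppose Assumption (Z) holds, and let $\hat\beta=\beta_0+O_p(n^{-1/2})$ be computed from half of the sample. Apply the sampler with $d=1$ and $b=0$ to the other half, with covariate $(Z-z_0)'\hat\beta$. If $\log n\le k=o(n^\kappa)$, then the total variation distance between the law of the output and that of $k$ i.i.d. draws of $Y$ given $Z=z_0$ tends to zero.*

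## 5 Concluding Remarks

Under Assumptions (X) and (S), we have found the exact order of the number of i.i.d. conditional draws that a regression sample can supply. Smoothness $m/2$ in the outcome is enough to reach the optimal nonparametric order. Below that level the loss, where there is one, is given by (1).

The results have limits. The sampler uses the smoothness orders and the constants that define the class. Its constants have not been optimized, and we make no claim about its performance in small samples. We do not treat conditional densities that approach zero, or sampling jointly at a growing number of covariate values.

## Appendix A. Proofs of Theorems 2.1 and 4.1

Throughout, $c$, $C$ and the constants implied by $\lesssim$ and $O(\cdot)$ depend only on $(d,b,m,s,t,c_0,C_0)$. We may assume that $n$ is large and that $k\le cK$ for a small $c$, since otherwise Theorem 2.1 is trivial. We may also assume $t\le m/2$, after enlarging $C_0$. Then $\gamma=t/m$.

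Smoothness in $x$ is used only through the Taylor bound
$$\Big|f(y|x)-\sum_{|\alpha|<s}a_\alpha(y)x^\alpha\Big|\lesssim\|x\|^s+\mu\varepsilon,\qquad |a_\alpha|\lesssim1,\quad a_0=f_0.\tag{A.1}$$
The term $\mu\varepsilon$ is included for Theorem 4.1.

**Windows.** Put $h_i=H\mu^{1/(s\wedge1)}$ for $i\le b$ and $h_i=H\mu^{1/(s\wedge2)}$ for $i>b$. For $\sigma\in\{1\}^b\times\{-1,1\}^{d-b}$, let
$$W_\sigma=\{x:h_i/2\le\sigma_ix_i\le h_i\text{ for all }i\}.$$

Let $J$ be the number of multi-indices with $|\alpha|<s$. Choose $J$ points of $(0,1)^d$ at which interpolation by polynomials of degree less than $s$ is unique. Surround them by small disjoint cubes $A_1^0,\dots,A_J^0\subset(0,1)^d$. By continuity, the cubes can be fixed so that the matrix $(\int x^\alpha d\nu_j)_{\alpha,j}$ has a uniformly bounded inverse over all probability measures $\nu_j$ on $A_j^0$. Put $A_j=HA_j^0$. By (X) and (2),
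$$\Pr(X\in W_\sigma)\gtrsim K/n,\qquad \Pr(X\in A_j)\gtrsim N/n\ge K/n .$$

Split the sample into three parts of size $\lfloor n/3\rfloor$, and let $c_1>0$ be a small constant.

- The first part supplies $\lfloor c_1K\rfloor$ covariates from each window.
- The second supplies a Poisson$(8k)$ number of outcomes from the windows $W_\sigma$.
- The third supplies, from each $A_j$, a Poisson number of outcomes with mean at most $4c_1N$.

By Chernoff's bound, all these demands can be met except with probability $Ce^{-cK}$. At this cost we extend each part to an infinite i.i.d. sequence. The outcomes from disjoint windows, or from different parts, then form independent i.i.d. sequences. Whenever the sampler fails, it returns an arbitrary output.

**Weights.** For a window $W$, let $\hat m_\alpha(W)$ be the average of $(X/H)^\alpha$ over its covariates from the first part. Let $\Delta$ be the largest of the errors
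$$|\hat m_\alpha(W)-E\{(X/H)^\alpha\mid X\in W\}|,$$
taken over all windows and all $|\alpha|<s$. Then $E\Delta^2\lesssim1/K$. From now on we condition on the first part.

Project the empirical barycenters of the $W_\sigma$ on the last $d-b$ coordinates. There is one projection in each open orthant, so no hyperplane strictly separates them from the origin. Hence there are probabilities $\omega_\sigma$ under which they average to zero. If $b=d$, there is a single window and it has weight one.

Each *candidate* is obtained by drawing $\sigma$ from $\omega$ and taking the next outcome from $W_\sigma$ in the second part. The candidates are i.i.d. with some density $g$. Let $f_j$ be the density of $Y$ given $X\in A_j$. As mixtures, $g$ and the $f_j$ satisfy (S)(i) and (iii).

**Lemma A.1** *There are bounded vectors $v,w\in\mathbb R^J$, computed from the first part, such that $\sum_jw_j=1$ and, uniformly in $y$,*
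$$\Big|f_0-g-\mu\sum_jv_jf_j\Big|\lesssim\mu\varepsilon+\Delta,\qquad\Big|g-\sum_jw_jf_j\Big|\lesssim\varepsilon+\Delta .$$
*Moreover, $\sup_y|f_0/g-1|\to0$, uniformly in $P$ and in the first part.*

**Proof.** Put $\hat m_\alpha=\sum_\sigma\omega_\sigma\hat m_\alpha(W_\sigma)$. We claim that $|\hat m_\alpha|\le\mu$ for $0<|\alpha|<s$. If $|\alpha|=1$, then $s>1$. The moment is then at most $h_i/H=\mu$ for a coordinate $i\le b$, and it is zero for $i>b$. If $|\alpha|\ge2$, then $s>2$ and every $h_i/H$ is at most $\mu^{1/2}$. This proves the claim.

Define $v$ and $w$ by
$$\sum_jv_j\hat m_\alpha(A_j)=-\frac{\hat m_\alpha}{\mu}1\{\alpha\ne0\},\qquad\sum_jw_j\hat m_\alpha(A_j)=\hat m_\alpha,\qquad|\alpha|<s .$$
Both vectors are bounded, and the equation for $\alpha=0$ gives $\sum_jw_j=1$. Since $h_i^s\le\mu\varepsilon$ and $H^s=\varepsilon$, averaging (A.1) over the windows yields
$$g=\sum_\alpha a_\alpha H^{|\alpha|}\hat m_\alpha+O(\mu\varepsilon+\Delta),\qquad f_j=\sum_\alpha a_\alpha H^{|\alpha|}\hat m_\alpha(A_j)+O(\varepsilon+\Delta).$$
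The two inequalities follow by substitution. The last statement follows from (A.1), because $\max_ih_i\to0$ and $\mu\varepsilon\to0$. **Q.E.D**

If $t=0$, then $\varepsilon=1$ and $|f_0-g|\lesssim K^{-1/2}+\Delta$. In this case we return the first $k$ candidates, which exist except with probability $e^{-k}\le1/n$. Their Kullback–Leibler divergence from $P_0^k$ is $O(k/K+k\Delta^2)$. Pinsker's inequality and averaging over the first part prove Theorem 2.1. From now on $t>0$.

**Coins.** Fix an integer $R\ge\max\{s,\,m/(t\wedge1)\}$, and put $M=\lceil\mu^{-q}\rceil$. For a cube $Q\subset[0,1]^m$, a *marked point from $Q$* is a pair $(j,Y)$ with density proportional to $f_j(y)$ on $\{1,\dots,J\}\times Q$.

**Lemma A.2** *There is a constant $B\ge1$ with the following property. Let $Q$ have volume $V/K$, where $V\ge1$, and let $y\in Q$. From $(R+1)M$ independent marked points from $Q$, one can generate a coin whose success probability lies in $[1/4,3/4]$ and differs from*
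$$\pi(y)=\frac12+\frac1{4B}\Big\{\frac{f_0(y)}{g(y)}-1\Big\}$$
*by $O(V^R\mu\varepsilon+\Delta)$.*

**Proof.** *Step 1: a polynomial target.* Let $\bar f$ be the average of $J^{-1}\sum_jf_j$ over $Q$. Define
$$\zeta=\frac1{\bar f}\Big(\sum_jv_jf_j(y),\ \sum_jw_jf_j(y)\Big),\qquad\Gamma(z)=z_1\sum_{i=0}^{R-1}(1-z_2)^i .$$
The vector $\zeta$ is bounded. We have $\sum_jw_j=1$ and $|f_j-f_0|\lesssim H^{s\wedge1}$, so
$$|1-\zeta_2|\lesssim H^{s\wedge1}+(V/K)^{(t\wedge1)/m}.$$
By the choice of $R$ and the inequality $1/K\le\varepsilon$, this gives $|1-\zeta_2|^R\lesssim V^R\varepsilon$.

Now $\Gamma(\zeta)\zeta_2=\zeta_1\{1-(1-\zeta_2)^R\}$. By Lemma A.1,
$$\zeta_2=\frac{g(y)}{\bar f}+O(\varepsilon+\Delta),\qquad \mu\zeta_1=\frac{f_0(y)-g(y)}{\bar f}+O(\mu\varepsilon+\Delta).$$
Since $g/\bar f$ is bounded away from zero,
$$\mu\Gamma(\zeta)=\frac{f_0(y)}{g(y)}-1+O(V^R\mu\varepsilon+\Delta).\tag{A.2}$$

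*Step 2: estimates at two resolutions.* For $0<\beta\le1$, let $F=y+\beta^{1/m}(Q-y)$. This is a cube inside $Q$ that contains $y$ and has volume $\beta|Q|$. Let $\Pi_F$ be the reproducing kernel of the polynomials of degree less than $t$ under the uniform probability on $F$. By scaling, it is bounded by a constant.

From a batch of $M$ marked points $(j_l,Y_l)$, form
$$\hat\zeta(\beta)=\frac J{M\beta}\sum_{l=1}^M1\{Y_l\in F\}\,\Pi_F(y,Y_l)\,(v_{j_l},w_{j_l}).$$
Its mean is
$$\frac1{\bar f\,|F|}\int_F\Pi_F(y,z)\sum_j(v_j,w_j)f_j(z)\,dz=\zeta+O\{(\beta V/K)^\gamma\},$$
by Taylor expansion of the $f_j$ at $y$.

Use one batch with $\beta_1=\mu^{q+1}$ and $R$ batches with $\beta_2=\mu^{q/2}$. Call the corresponding means $\zeta'$ and $\zeta''$. By (2), $\beta_1/K=1/D$. Also $(\beta_2/K)^2\le1/D$, because $1/K\le\mu$. Hence
$$\|\zeta'-\zeta\|+\|\zeta''-\zeta\|^2\lesssim V\varepsilon .$$

Consider the polynomial
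$$\Psi(z',z'')=\Gamma(z'')+\nabla\Gamma(z'')\cdot(z'-z'').$$
It is affine in $z'$ and has degree at most $R$ in $z''$. In each monomial, replace a coordinate of $z'$ by that of $\hat\zeta(\beta_1)$. Replace the factors from $z''$ by coordinates of $\hat\zeta(\beta_2)$, using a different batch for each factor. Call the result $\hat\Psi$. By independence and Taylor's formula,
$$E\hat\Psi=\Psi(\zeta',\zeta'')=\Gamma(\zeta)+O(V\varepsilon).\tag{A.3}$$

*Step 3: truncation.* Let $n_0,n_1,\dots,n_R$ count the points of the respective batches that fall in their cubes $F$. These counts are independent and binomial, with $En_0\lesssim\mu$ and $En_i\lesssim M\beta_2$ for $i\ge1$. Since $M\beta_1\ge\mu$,
$$|\mu\hat\Psi|\lesssim(1+n_0)\prod_{i=1}^R\Big(1+\frac{n_i}{M\beta_2}\Big).$$
As $M\beta_2\ge1$, it follows that $E(\mu\hat\Psi)^2\lesssim1$.

If $\gamma=1/2$, then $\mu=M=1$, and $|\mu\hat\Psi|$ is bounded by a constant $B$. If $\gamma<1/2$, then $\mu$ is a negative power of $n$. For a large fixed integer $C_1$,
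$$\Pr(n_0\ge C_1)\le(C\mu)^{C_1}\lesssim n^{-2},\qquad\Pr(n_i\ge C_1M\beta_2)\le e^{-M\beta_2}\lesssim n^{-2}.$$
Thus $\Pr(|\mu\hat\Psi|>B)\lesssim n^{-2}$ for a constant $B\ge1$.

Let $U$ be $\mu\hat\Psi$ truncated to $[-B,B]$. By the Cauchy–Schwarz inequality, $|EU-\mu E\hat\Psi|\lesssim1/n\le\mu\varepsilon$. Toss a coin with success probability $1/2+U/(4B)$. The lemma follows from (A.2) and (A.3). **Q.E.D**

**Acceptance.** We use the following theorem of Nacu and Peres (2005). Let $I\subset(0,1)$ be a closed interval, and let $\phi:I\to(0,1)$ be real analytic. Then there is an algorithm which, for every $\pi\in I$, reads i.i.d. Bernoulli$(\pi)$ tosses up to a stopping time $\tau$ and returns a Bernoulli$(\phi(\pi))$ variable. For each $\pi\in I$, the time $\tau$ has an exponential tail.

Apply this theorem to $\phi(\pi)=1/2+2B(\pi-1/2)$ on the interval $|\pi-1/2|\le1/(8B)$. Then
$$\phi(\pi(y))=\frac{f_0(y)}{2g(y)}.$$
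By Lemma A.1, $\pi(y)\to1/2$ uniformly. A change of measure gives
$$\Pr\nolimits_\pi(\tau>i)\le(1+2|\pi-1/2|)^i\,\Pr\nolimits_{1/2}(\tau>i).$$
Hence there is a constant $r\in(0,1]$ such that $E_{\pi(y)}e^{r\tau}\lesssim1$ for all $y$ and all large $n$.

**Supplying the tosses.** Choose an integer $L$ such that $\Lambda=K2^{-mL}$ lies in $[\Lambda_0,2^m\Lambda_0)$, where $\Lambda_0\ge1$ is a large constant fixed below. For $\ell=0,\dots,L$, the *cells of level $\ell$* are the dyadic cubes of side $2^{\ell-L}$. Each has volume $\Lambda2^{m\ell}/K$.

For each $\ell$ and $j$, set aside an independent Poisson$(c_1N2^{-\ell/2})$ number of outcomes from $A_j$ in the third part, and mark them with $j$. These form the *reserve of level $\ell$*. Given the number of its points in each cell of level $\ell$, the points in a cell $Q$ are i.i.d. marked points from $Q$.

The sampler processes the Poisson$(8k)$ candidates in order and runs the Nacu–Peres algorithm for each. When the algorithm requests a toss for a candidate $y$, the sampler finds the lowest level whose cell containing $y$ still has $(R+1)M$ unused reserve points. It spends the next $(R+1)M$ of them on the coin of Lemma A.2. If no level can serve the request, the sampler fails. Otherwise it returns the first $k$ accepted candidates, and fails if there are fewer.

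For comparison, define the *ideal run*. It routes requests in the same way. Its tosses for a candidate $y$ are independent Bernoulli$(\pi(y))$ variables, whether or not the request can be served.

**Lemma A.3** *If $\Lambda_0$ is large enough, the expected number of requests in the ideal run is $O(k)$. The expected number not served at levels $0,\dots,\ell$ is $O\{k\exp(-2^{\ell/2})\}$.*

**Proof.** The first claim follows from $E\tau\lesssim1$.

For a cell $Q$ of level $\ell$, let $I_Q$ be the number of requests in $Q$ not served at lower levels. Let $S_Q$ be its capacity, that is, its reserve count divided by $(R+1)M$ and rounded down. The number of requests it passes on is $O_Q=(I_Q-S_Q)_+$. For $\ell\ge1$, the input $I_Q$ is the sum of $O_{Q'}$ over the $2^m$ children $Q'$ of $Q$. Candidates and reserves are Poisson processes, so these summands and $S_Q$ are mutually independent.

The reserve count of $Q$ is Poisson, with mean at least
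$$cN2^{-\ell/2}\,\Lambda2^{m\ell}/K\gtrsim M\Lambda2^{\ell/2}.$$
Therefore $Ee^{-rS_Q}\le e^r\exp(-c\Lambda2^{\ell/2})$. Neither $c$ nor $r$ depends on $\Lambda_0$. Fix $\Lambda_0$ so that this bound is at most $2^{-2^m}\exp(-2^{\ell/2})$ for every $\ell$.

Let $u_\ell$ be the maximum of $Ee^{rO_Q}-1$ over the cells of level $\ell$. Let $u_{-1}$ be the maximum of $Ee^{rI_Q}-1$ over the cells of level $0$. At level $0$ the input is compound Poisson, with $\log Ee^{rI_Q}\lesssim k2^{-mL}$. For $k\le cK$ with $c$ small, this gives $u_{-1}\le1$ and $u_{-1}\lesssim k2^{-mL}$.

We now use two elementary inequalities:
$$e^{r(I-S)_+}-1\le e^{-rS}(e^{rI}-1)\quad(I,S\ge0),\qquad (1+u)^{2^m}-1\le2^{2^m}u\quad(0\le u\le1).$$
By induction they give $u_\ell\le u_{\ell-1}\exp(-2^{\ell/2})$ for all $\ell\ge0$. Each level has at most $2^{mL}$ cells, and $EO_Q\le u_\ell/r$. Summing over the cells proves the second claim. **Q.E.D**

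**Proof of Theorem 2.1.** In the ideal run, a candidate $y$ is accepted with probability $f_0(y)/\{2g(y)\}$, independently of the other candidates. The accepted candidates are thus i.i.d. with density $f_0$, and their number is an independent Poisson$(4k)$ variable. This number is less than $k$ with probability at most $e^{-k}\le1/n$.

By Lemma A.3, some request in the ideal run goes unserved with probability $O\{k\exp(-2^{L/2})\}$. This is $O(1/n)$, because $2^L\gtrsim K^{1/m}$.

Stop both runs at the first unserved request. We compare the joint laws of the reserve counts, the candidates and the tosses. The counts and the candidates have the same law in both runs. Together with the earlier tosses, they determine the candidate $y$ and the level $\ell$ of the next request.

In the actual run this request uses points that no earlier toss has used. By Lemma A.2, its conditional success probability lies in $[1/4,3/4]$ and is within $O(2^{mR\ell}\mu\varepsilon+\Delta)$ of $\pi(y)$. The Kullback–Leibler divergence for this toss is at most a constant times the square of that difference. Apply the chain rule, with expectations taken in the ideal run. By Lemma A.3,
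$$\mathrm{KL}(\text{ideal}\,\|\,\text{actual})\lesssim k\sum_{\ell\ge0}\exp(-2^{(\ell-1)/2})\,(2^{mR\ell}\mu\varepsilon+\Delta)^2\lesssim k(\mu^2\varepsilon^2+\Delta^2).$$

Apply Pinsker's inequality and average over the first part of the sample. Since $\mu^2\varepsilon^2=1/K$ and $E\Delta^2\lesssim1/K$, the total variation distance between the two runs is $O\{(k/K)^{1/2}\}$. All failure probabilities above are of smaller order. **Q.E.D**

**Proof of Theorem 4.1.** Since $\kappa<1$, the event $\|\hat\beta-\beta_0\|\le\mu\varepsilon$ has probability tending to one. Condition on a value of $\hat\beta$ in this event. For large $n$, the covariate $X=(Z-z_0)'\hat\beta$ satisfies (X).

The density of $Y$ given $X=x$ is a mixture of densities $f(\cdot|x+u)$ with $|u|=O(\mu\varepsilon)$, where the constant now also depends on the bound for $Z$. This mixture satisfies (S)(i) and (iii). Since $s\ge1$, it also satisfies (A.1), with the Taylor coefficients of $f$ and with $a_0=f(\cdot|0)$. These are the only properties used in the proof of Theorem 2.1. **Q.E.D**

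## Appendix B. Proof of Theorem 2.2

Throughout, $X$ is uniform on $\mathcal X$. Fix a smooth function $\varphi:\mathbb R^d\to[0,1]$ that equals one on $[-1,1]^d$ and vanishes outside $[-2,2]^d$.

### B.1 The Case $t\ge m/2$

Here $K=n^{2s/(2s+d)}$, and the argument is the classical one. Put $\chi(y)=\sqrt2\cos(2\pi y_1)$ and $h=\rho n^{-1/(2s+d)}$, where $0<\rho\le1$. For a small constant $c$, the densities
$$1+\vartheta\varphi(x/h)\chi(y),\qquad0\le\vartheta\le\vartheta_*=ch^s=c\rho^sK^{-1/2},$$
satisfy (S). By Pinsker's inequality, the law of the data under any such $\vartheta$ is within
$$C(nh^d)^{1/2}\vartheta_*\le C\rho^{s+d/2}$$
of its law under $\vartheta=0$. The same bound holds for the output of any sampler. Let $\bar\chi$ denote the average of $\chi$ over a sample of size $k$.

For (i), it suffices to take $k=\lfloor aK\rfloor$ with $0<a\le1$. For i.i.d. conditional draws, $\sqrt k\,\bar\chi$ converges in law to $N(0,1)$ under $\vartheta=0$, and to $N(c\sqrt a\rho^s,1)$ under $\vartheta_*$. The triangle inequality gives
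$$2\liminf\delta_n(k)\ge c'\sqrt a\,\rho^s-C\rho^{s+d/2}$$
for a constant $c'>0$. The right side is positive for small $\rho$.

For (ii), fix an integer $I$ and put $\vartheta_i=i\vartheta_*/I$ for $i=1,\dots,I$. The events $E_i=\{|\bar\chi-\vartheta_i|<\vartheta_*/(2I)\}$ are disjoint. For i.i.d. conditional draws under $\vartheta_i$, the probability of $E_i$ tends to one.

For any sampler, some $E_i$ has probability at most $1/I$ under $\vartheta=0$. Its probability under $\vartheta_i$ is then at most $1/I+C\rho^{s+d/2}$. Let $n\to\infty$, and then let $I\to\infty$ and $\rho\to0$. **Q.E.D**

### B.2 The Case $t<m/2$

We perturb the density by two independent random fields. The first is present at $x=0$. The second vanishes there and grows away from it. True conditional draws are correlated with the first field only. We show that a sampler cannot match that correlation without also becoming correlated with the second field.

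Here $\mu$ is a negative power of $n$. By monotonicity, it suffices to treat $aK\le k\le K\log n$ for a fixed $a\in(0,1]$. We prove that
$$\delta_n(k)\ge\frac{k/K}{k/K+C_a}-o(1),\tag{B.1}$$
where $C_a$ depends only on $a$ and the class. Both parts of the theorem follow from (B.1).

**The prior.** Let $A\ge1$ be a large constant, to be chosen depending on $a$. The constants $c$ and $C$ below do not depend on $A$. Put $\lambda=A/\mu$, and let $G$ be the smallest $m$-th power of an integer with $G\ge A^2D$.

Divide $[0,1]^m$ into $G$ equal cubes, called cells. Fix a smooth $\psi:\mathbb R^m\to[0,1]$, supported inside $(0,1)^m$, with $\bar\psi=\int\psi>0$. Let $\psi_j$ be its translate and rescaling to cell $j$, with the same height. For $\theta\in\{-1,1\}^G$, put $u_\theta=\sum_j\theta_j\psi_j$ and $\bar u_\theta=\int u_\theta$. Define
$$\varrho(x)=\sum_{i\le b}x_i^{s\wedge1}+\sum_{i>b}|x_i|^{s\wedge2},\qquad\varphi_0(x)=\varphi(x/H),\qquad\varphi_1(x)=\varphi_0(x)\varrho(x/H).$$
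Let $\theta$ and $\eta$ be independent and uniform on $\{-1,1\}^G$. With $e_n=cG^{-\gamma}$, set
$$f_{\theta\eta}(y|x)=1+e_n\varphi_0(x)\{u_\theta(y)-\bar u_\theta\}+e_n\varphi_1(x)\{u_\eta(y)-\bar u_\eta\}.$$

The function $\varphi\varrho$ has a finite Hölder norm of order $s$ on $[0,\infty)^b\times\mathbb R^{d-b}$. Also $e_n\le cH^s$ and $e_n=cG^{-t/m}$. Hence every $f_{\theta\eta}$ satisfies (S) when $c$ is small.

If $t=0$ and $s\ge2$, then $H=1$ and $\varphi_0=1$ on $\mathcal X$. In that case $f_{\theta\eta}$ is a polynomial in $x$ of degree at most two, which gives the last claim of the theorem.

**Reduction to independent cells.** Let $\mathcal N$ be a Poisson process on $\mathcal X\times[0,1]^m$ with intensity
$$\frac{2n}{|\mathcal X|}\big\{1+e_n\varphi_0(x)u_\theta(y)+e_n\varphi_1(x)u_\eta(y)\big\}.$$
Take $c$ small enough that the term in braces lies in $[3/4,5/4]$. Then $\mathcal N$ has at least $n$ points with probability tending to one. A random selection of $n$ of them is i.i.d. from the normalized intensity.

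The normalized intensity differs from the joint density $f_{\theta\eta}/|\mathcal X|$ by at most
$$C(|\bar u_\theta|+|\bar u_\eta|)\{\varphi_0(x)+H^d\}.$$
Averaged over the prior, the Kullback–Leibler divergence between the two $n$-fold products is therefore $O(nH^d/G)=O(\mu)$. So any sampler can be run on $\mathcal N$, at the cost of changing the joint law of $(\theta,\eta)$ and the output by $o(1)$ in total variation. Given $\mathcal N$, the pairs $(\theta_j,\eta_j)$ are independent across cells.

Call a point $(x,y)$ of $\mathcal N$ *near* if $\lambda\varrho(x/H)<4$. Let $n_j$ be the number of near points with $y$ in cell $j$.

**Lemma B.1** *For every $j$,*
$$E(\theta_j-\lambda\eta_j\mid\mathcal N)\le2e_nn_j+Ce_n/A .$$

**Proof.** The likelihood of $(\theta_j,\eta_j)$ is proportional to
$$\exp(-\theta_j\nu_0-\eta_j\nu_1)\prod_{(x,y)\in\mathcal N}\big[1+e_n\psi_j(y)\{\theta_j\varphi_0(x)+\eta_j\varphi_1(x)\}\big],$$
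where $\nu_i=2n|\mathcal X|^{-1}e_n\int_{\mathcal X}\varphi_i\int\psi_j$. Thus $0\le\nu_i\le Ce_nN/G$. Put
$$V_i=e_n\sum_{(x,y)\in\mathcal N}\psi_j(y)\varphi_i(x)\ge0,\qquad i=0,1.$$

Every factor in the product lies in $[3/4,5/4]$, where the derivative of the logarithm is between $1/2$ and $2$. Given $\eta_j$, half the posterior log odds of $\theta_j$ is therefore at most $2V_0$. Given $\theta_j$, half the posterior log odds of $\eta_j$ is at least $V_1/2-\nu_1$. Since $\tanh$ is increasing and 1-Lipschitz,
$$E(\theta_j\mid\mathcal N)\le\tanh(2V_0),\qquad E(\eta_j\mid\mathcal N)\ge\tanh(V_1/2)-\nu_1 .$$

At a point that is not near, $2\varphi_0\le\lambda\varphi_1/2$. Hence $2V_0\le2e_nn_j+\lambda V_1/2$. Because $\lambda\ge1$ and $\tanh$ is concave on $[0,\infty)$,
$$\tanh(2V_0)\le2e_nn_j+\tanh(\lambda V_1/2)\le2e_nn_j+\lambda\tanh(V_1/2).$$
The left side of the lemma is thus at most $2e_nn_j+\lambda\nu_1$. Finally, $N=\mu D$ gives $\lambda N/G\le1/A$. **Q.E.D**

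For a sample of $k$ outcomes, let $\mathcal J$ be the set of distinct cells that it visits, and define
$$S=\sum_{j\in\mathcal J}(\theta_j-\lambda\eta_j).$$
Write $S^\circ$ for this statistic when, given $(\theta,\eta)$, the sample is i.i.d. from $f_{\theta\eta}(\cdot|0)=1+e_n(u_\theta-\bar u_\theta)$.

**Lemma B.2** *For large $n$, $ES^\circ\ge ke_n\bar\psi/4$ and $\mathrm{Var}(S^\circ)\le C\lambda^2k$.*

**Proof.** By (2), $k\le\mu^{q+1}D\log n\le G/4$ for large $n$.

The signs $\eta$ are independent of $(\theta,\mathcal J)$. Their contribution to $S^\circ$ has mean zero and variance at most $\lambda^2k$. It remains to study $\sum_{j\in\mathcal J}\theta_j$.

Given $\theta$, cell $j$ has probability $\pi_j=\{1+e_n\bar\psi(\theta_j-\bar\theta)\}/G\le2/G$, where $\bar\theta$ is the average sign. The conditional mean of the sum is
$$\sum_j\theta_j\,\Phi(\pi_j),\qquad\Phi(\pi)=1-(1-\pi)^k .$$
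On $[0,2/G]$ we have $k/2\le\Phi'\le k$. Changing $\theta_j$ from $-1$ to $1$ raises $\pi_j$ by $2e_n\bar\psi(1-1/G)/G$. Hence $E\{\theta_j\Phi(\pi_j)\}\ge ke_n\bar\psi/(4G)$, and summing over $j$ bounds the mean.

Changing one draw changes $\sum_{j\in\mathcal J}\theta_j$ by at most two. By the Efron–Stein inequality, its variance given $\theta$ is $O(k)$. Changing one sign changes the corresponding term of the conditional mean by $O(k/G)$, and every other term by $O(k/G^2)$. By the same inequality, the conditional mean has variance $O(k^2/G)=O(k)$. **Q.E.D**

**Proof of (B.1).** Take a sampler whose worst-case total variation error is $\delta$. Run it on $\mathcal N$, and compute $S$ from its output. Given $\mathcal N$, the output is independent of $(\theta,\eta)$. Hence
$$\xi=S-\sum_{j\in\mathcal J}E(\theta_j-\lambda\eta_j\mid\mathcal N)$$
has mean zero and variance at most $k(1+\lambda)^2$.

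The set $\{x\in\mathcal X:\lambda\varrho(x/H)<4\}$ has volume at most $CH^d\lambda^{-q}$. Given $(\theta,\eta)$, the number $\sum_jn_j$ of near points is therefore Poisson, with mean at most $CN\lambda^{-q}=CA^{-q}K$. With probability tending to one, it is at most twice this bound. On that event, Lemma B.1, $|\mathcal J|\le k$ and $K\le k/a$ give
$$S-\xi\le Cke_n\big(A^{-q}/a+A^{-1}\big)\le ke_n\bar\psi/8,$$
where the last inequality fixes our choice of $A$.

The laws of $S$ and $S^\circ$ are within $\delta+o(1)$ in total variation. Couple the two experiments so that $S=S^\circ$ with probability at least $1-\delta-o(1)$. By Lemma B.2, with probability at least $1-\delta-o(1)$,
$$\xi-(S^\circ-ES^\circ)\ge ke_n\bar\psi/8 .$$
Under any coupling, the left side has mean zero and variance at most $C\lambda^2k$. Cantelli's inequality yields
$$1-\delta-o(1)\le\frac{C\lambda^2k}{C\lambda^2k+k^2e_n^2}.$$

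Since $G\le2^mA^2D$, equation (2) gives
$$\frac{ke_n^2}{\lambda^2}\ge c_a\,k(\mu\varepsilon)^2=c_a\,\frac kK$$
for a constant $c_a>0$. None of the $o(1)$ terms depends on the sampler, so (B.1) follows. **Q.E.D**
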